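# Second-order conditions in Pontryagin form for state-constrained optimal control problems with discontinuous controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove second-order necessary conditions in Pontryagin form for optimal control problems with pure state and mixed control-state constraints. The critical directions include variations of finitely many jumps of the control, and state constraints of any finite order may be active at these jumps. A jump may be displaced, or replaced by a chattering between its two one-sided values. We assume smooth data, Lipschitz continuity of the control on each side of the selected jumps, contact sets with finitely many components and nondegenerate touch points, and a linear independence condition. The directions keep the boundary arcs active to first order. The result contains a theorem of Bonnans, Dupuis, and Pfeiffer, and an example shows that it is strictly stronger. Under strict complementarity and normality, and for regular mixed constraints that bound the control, we also characterize strong quadratic growth with respect to an order function adapted to the jumps.

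**Key words.** optimal control, pure state and mixed constraints, discontinuous controls, Pontryagin multipliers, second-order conditions, quadratic growth

**AMS subject classifications.** 49K15, 90C48

## 1. Introduction

A second-order necessary condition asserts that, in each critical direction, a certain form is nonnegative for some multiplier. It becomes stronger if fewer multipliers are allowed or if more directions are tested. For problems with pure state and mixed constraints, Bonnans, Dupuis, and Pfeiffer [3, Theorem 4.9] showed that at a Pontryagin minimum it is enough to use multipliers satisfying the minimum principle. Conditions of this kind for strong minima, under assumptions that are in several respects weaker, are due to Páles and Zeidan [17], Frankowska and Osmolovskii [9], and Ioffe [11]. In these results the critical directions solve the usual linearized state equation, so they do not move the discontinuities of the control.

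Variations of the switching times are central to Osmolovskii's necessary and sufficient conditions for broken extremals [14, 15, 16]; see also the recent work of Agrachev and Motta [1]. These theories do not include pure state constraints. For control-affine problems with state constraints, Maurer, Kim, and Vossen [13] use a second-order test on the switching times, and Aronna, Bonnans, and Goh [2] treat a scalar control and a scalar first-order constraint by the Goh transform. The general sufficient conditions of [4] require a uniform quadratic growth of the Hamiltonian, which fails at the jumps considered here (Lemma 3.2).

Our main result, Theorem 4.2, extends [3, Theorem 4.9] to directions that vary the jumps of the control, including jumps on the boundary of the state constraints. To our knowledge, such conditions were not available for general nonlinear problems. Three features distinguish them.

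- Displacing a switching time is not enough. A direction contains, for each jump, a *profile* describing a chattering between the two one-sided values of the control. In Appendix C, a trajectory depending on a parameter $\vartheta$ passes the test of [3] for $\vartheta\le1/2$, and the test with displaced switching times for $\vartheta\le1/3$. Our condition gives the exact threshold $\vartheta=1/6$.
- The switching term is coupled with the state constraints and is in general not quadratic. It has a closed form when at most one constraint of order one or two is active at the jump (Proposition 4.4).
- The assumptions are weaker than in [3]. The second derivative of a constraint may jump at a touch point, and a bang arc may join a boundary arc transversally.

As in [3], the contact sets have finitely many components and the directions keep the boundary arcs active. Under the additional assumptions listed in the abstract, Theorem 5.1 shows that no direction is missing: positivity of our form, together with a growth condition on the Hamiltonian, is equivalent to quadratic growth of the cost.

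Several tools come from earlier work. Proposition 3.1 combines the sequential point of view of Levitin, Milyutin, and Osmolovskii [12] with the partial relaxation of [7, 3]. The coefficient $\mathcal D_\tau$, the cross term in (4.7), and the type of order function used in section 5 are Osmolovskii's. The term for ordinary touch points is that of [5, 3]. The density argument adapts [8, Lemma 1], and the splitting of a control into small and large variations follows [6, 4].

Section 2 gives the setting, and section 3 the first-order results that we need. The necessary conditions are stated and proved in section 4, and quadratic growth is studied in section 5. Appendix A proves Proposition 3.1, Appendix B concerns the linear independence condition, and Appendix C contains the example.

**Notation.** The value of a function $h$ at time $t$ is $h_t$. The symbol $D$ denotes differentiation in all variables except $t$. Derivatives of the data written without arguments are evaluated along the reference trajectory. Multipliers are row vectors, and vector inequalities hold componentwise. We set $x_+=\max(x,0)$ and $\theta=\mathbf 1_{(0,\infty)}$. The letters $C$ and $\kappa$ denote positive constants that may change from line to line.

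## 2. Setting

### 2.1. The optimal control problem

A *trajectory* is a pair $(u,y)\in L^\infty(0,T;\mathbb R^m)\times W^{1,\infty}(0,T;\mathbb R^n)$ such that
$$\dot y_t=f(t,u_t,y_t)\quad\text{for a.a. }t.\tag{2.1}$$
It is *feasible* if it satisfies the vector-valued constraints
$$c(t,u_t,y_t)\le0\ \text{a.e.},\qquad g(t,y_t)\le0,\qquad \Phi^E(y_0,y_T)=0,\qquad \Phi^I(y_0,y_T)\le0.\tag{2.2}$$
Problem $(P)$ is to minimize $\phi(y_0,y_T)$ over the feasible trajectories. We fix a feasible trajectory $(\bar u,\bar y)$ and write $\Phi=(\Phi^E,\Phi^I)$, $\bar c_t=c(t,\bar u_t,\bar y_t)$, and $\bar g_t=g(t,\bar y_t)$.

### 2.2. Definitions and assumptions

A function of $(t,u,y)$ is *uniformly quasi-$C^k$* if it is measurable in $t$ and $C^k$ in $(u,y)$, and if, on compact sets of $(u,y)$, its derivatives up to order $k$ have a bound and a modulus of continuity independent of $t$ outside a null set.

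**Assumption 1.** The maps $f,g$ are $C^\infty$, the maps $\phi,\Phi$ are $C^2$, and $c$ is uniformly quasi-$C^2$.

Let $H[p]=pf$, $H^a[p,\nu]=pf+\nu c$, $\Phi[\beta,\Psi]=\beta\phi+\Psi\Phi$, and
$$U(t)=\operatorname{cl}\{u:c(t,u,\bar y_t)<0\}.$$

**Definition 2.1.** A *Pontryagin multiplier* is a nonzero $\lambda=(\beta,\Psi,\nu,\mu)$, with $\nu\in L^\infty$ and $\mu$ a finite vector measure, having the following properties. The components $\beta,\Psi^I,\nu,\mu$ are nonnegative, and $\Psi^I\Phi^I(\bar y_0,\bar y_T)=0$, $\nu\bar c=0$, $\int d\mu\,\bar g=0$. There is a costate $p$ of bounded variation such that
$$-dp=D_yH^a[p,\nu]\,dt+d\mu\,Dg,\qquad(-p_{0-},p_{T+})=D\Phi[\beta,\Psi],\qquad D_uH^a[p,\nu]=0\ \text{a.e.},\tag{2.3}$$
$$H[p_t](t,u,\bar y_t)-H[p_t](t,\bar u_t,\bar y_t)\ge0\quad\text{for all }u\in U(t),\text{ for a.a. }t.\tag{2.4}$$
The set of these multipliers is $\Lambda_P$. A multiplier is *normalized* if $\beta+|\Psi|+\|\nu\|_1+\|\mu\|=1$.

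**Definition 2.2.** The trajectory $(\bar u,\bar y)$ is a *Pontryagin minimum* if, for each $R>\|\bar u\|_\infty$, there is $\varepsilon>0$ such that it minimizes the cost among the feasible trajectories with $\|u\|_\infty\le R$ and $\|u-\bar u\|_1+\|y-\bar y\|_\infty\le\varepsilon$.

The *inward condition* holds if there are $\kappa_0>0$ and $\bar v\in L^\infty$ such that
$$\bar c+D_uc\,\bar v\le-\kappa_0\quad\text{a.e.}\tag{2.5}$$
We use two facts from [3, Lemmas 3.4 and 3.5]. They hold under (2.5) and Assumption 1, even if $f$ is only uniformly quasi-$C^1$.

- **(F1)** There are $\check u^j\in L^\infty$ and $\kappa_j>0$, $j\ge1$, such that, for a.a. $t$, $c(t,\check u^j_t,\bar y_t)\le-\kappa_j$ and $\{\check u^j_t\}_j$ is dense in $U(t)$.
- **(F2)** Every sequence of normalized elements of $\Lambda_P$ has a weak\* limit point in $\Lambda_P$.

Set $g_i^{(0)}=g_i$ and $g_i^{(j+1)}=D_tg_i^{(j)}+D_yg_i^{(j)}f$. The *order* $q_i$ is the least $j$ such that $g_i^{(j)}$ depends on $u$. Let $\mathcal I_i=\{t:\bar g_{i,t}=0\}$ be the contact set, and let $\mathcal A_i$ be the union of its components of positive length, the *boundary arcs*. If $q_i\ge2$, the isolated points of $\mathcal I_i$ are the *touch points*, and form the set $\mathcal T_i$. If $q_i=1$, we put $\mathcal T_i=\emptyset$.

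We now select a finite set $\Theta\subset(0,T)$ of jumps. It may be empty, and it need not contain all discontinuities of $\bar u$.

**Assumption 2.** For each $\tau\in\Theta$, the control $\bar u$ is Lipschitz on a left and on a right neighborhood of $\tau$, with distinct limits $u^-$ and $u^+$. The map $c$ is $C^2$ in $(t,u,y)$ for $t$ near $\tau$.

When $\tau\in\Theta$ is fixed, a superscript $\pm$ denotes a one-sided limit at $\tau$ along $(\bar u,\bar y)$, and brackets denote a jump. For example, $f^\pm=f(\tau,u^\pm,\bar y_\tau)$ and $[f]=f^+-f^-$. The definition of $g_i^{(j+1)}$ gives
$$Dg_i^{(j)}(\tau,\bar y_\tau)[f]=[g_i^{(j+1)}],\qquad0\le j<q_i.\tag{2.6}$$
If $\tau\in\mathcal I_i$, then $g_i^{(1),-}\ge0\ge g_i^{(1),+}$. If also $q_i\ge2$, these two numbers vanish and $a_i^\pm:=g_i^{(2),\pm}\le0$.

**Assumption 3.** Each $q_i$ is finite, $\mathcal I_i$ has finitely many components, and $\mathcal T_i\subset(0,T)$. At $\tau\in\mathcal T_i\setminus\Theta$, the second derivative of $\bar g_i$ has a limit $a_{i,\tau}<0$. At $\tau\in\mathcal T_i\cap\Theta$, both $a_i^-$ and $a_i^+$ are negative.

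Let $\Sigma$ be the finite set formed by $0$, $T$, $\Theta$, and the boundary points of all the $\mathcal I_i$. Put $\Delta^\delta_{c,i}=\{t:\bar c_{i,t}\ge-\delta\}$. For $\varepsilon$ less than half the least distance between points of $\Sigma$, define $\Delta^\varepsilon_{g,i}$ as follows. Start from the closed $\varepsilon$-neighborhood of $\mathcal I_i\setminus\mathcal T_i$ in $[0,T]$. For each $\tau\in\Theta\cap\mathcal I_i$, remove $[\tau-\varepsilon,\tau)$ if $g_i^{(q_i),-}\ne0$, and remove $(\tau,\tau+\varepsilon]$ if $g_i^{(q_i),+}\ne0$.

**Assumption 4.** There are $\delta',\varepsilon',\kappa>0$ such that, for a.a. $t$, the matrix $M_t$ with rows
$$D_uc_i\quad(t\in\Delta^{\delta'}_{c,i}),\qquad D_ug_i^{(q_i)}\quad(t\in\Delta^{\varepsilon'}_{g,i})$$
satisfies $|xM_t|\ge\kappa|x|$ for every row vector $x$.

The right inverse $M_t^\dagger=M_t^\top(M_tM_t^\top)^{-1}$ is then bounded. A small negative multiple of $M^\dagger(1,\dots,1)^\top$ satisfies (2.5).

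## 3. First-order conditions in Pontryagin form

### 3.1. The minimum principle along a sequence

A sequence of trajectories $(u^k,y^k)$, together with numbers $\varepsilon_k\downarrow0$, is a *test sequence* if:

1. $u^k$ is bounded in $L^\infty$, $u^k\to\bar u$ a.e., and $y^k\to\bar y$ uniformly;
2. the inward condition holds at $(u^k,y^k)$, with a constant independent of $k$ and a bounded sequence $\bar v^k$;
3. the quotients by $\varepsilon_k$ of $\phi(y^k_0,y^k_T)-\phi(\bar y_0,\bar y_T)$, $\Phi^I(y^k_0,y^k_T)$, $c(\cdot,u^k,y^k)$, and $g(\cdot,y^k)$ are uniformly bounded above, and $\Phi^E(y^k_0,y^k_T)/\varepsilon_k$ has a limit $b^E$.

Let $b^0,b^I,b^c_t$ be the upper limits of the first three quotients, and let
$$b^g_t=\limsup_{k\to\infty,\ t'\to t}g(t',y^k_{t'})/\varepsilon_k.$$
We call $b=(b^0,b^E,b^I,b^c,b^g)$ the *residual* of the sequence. We use the convention $0\cdot(-\infty)=0$.

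**Proposition 3.1.** *Let (2.5) and Assumption 1 hold, except that $f$ need only be uniformly quasi-$C^1$. If $(\bar u,\bar y)$ is a Pontryagin minimum and $b$ is the residual of a test sequence, then some $\lambda\in\Lambda_P$ satisfies*
$$\langle\lambda,b\rangle:=\beta b^0+\Psi^Eb^E+\Psi^Ib^I+\int_0^T\nu b^c\,dt+\int_{[0,T]}d\mu\,b^g\ge0.$$

The proof is in Appendix A.

### 3.2. Multipliers at a jump

Assumptions 1–4 hold from here to the end of section 5. Fix $\tau\in\Theta$, and let $J^\pm$ index the mixed constraints active at $(\tau,u^\pm,\bar y_\tau)$. By Assumption 4 and continuity, for each sign the following vectors are linearly independent:
$$D_uc_i^\pm\quad(i\in J^\pm),\qquad D_ug_i^{(1),\pm}\quad(q_i=1,\ \tau\in\mathcal I_i,\ g_i^{(1),\pm}=0).\tag{3.1}$$
For $t$ near $\tau$, the set $U(t)$ therefore coincides near $u^\pm$ with $\{u:c(t,u,\bar y_t)\le0\}$. The implicit function theorem gives $C^2$ feedbacks $\hat u^\pm(t,y)$, defined near $(\tau,\bar y_\tau)$ and equal to $u^\pm$ there, such that $c_i(t,\hat u^\pm(t,y),y)$ is zero for $i\in J^\pm$ and negative otherwise.

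Fix $\lambda\in\Lambda_P$ and write $\eta_i=\mu_i(\{\tau\})$. The next lemma is a junction condition of classical type; compare [10].

**Lemma 3.2.** *Both $u^-$ and $u^+$ minimize $H[p^-](\tau,\cdot,\bar y_\tau)$ on $U(\tau)$, so that $p^-[f]=0$. If $q_i=1$, then $\eta_i=0$. The function $\nu$ has essential one-sided limits $\nu^\pm$, and $D_uH^a[p^-,\nu^\pm](\tau,u^\pm,\bar y_\tau)=0$.*

*Proof.* If $c(\tau,u,\bar y_\tau)<0$, then $u\in U(t)$ for $t$ near $\tau$. Passing to the limit in (2.4), we find that $u^\pm$ minimizes $H[p^\pm](\tau,\cdot,\bar y_\tau)$ on $U(\tau)$. In particular $p^-[f]\ge0\ge p^+[f]$. On the other hand, (2.3) and (2.6) give
$$p^+[f]=p^-[f]-\sum_i\eta_i[g_i^{(1)}],\qquad\eta_i[g_i^{(1)}]\le0.$$
Hence $p^\pm[f]=0$, and $g_i^{(1),\pm}=0$ whenever $\eta_i>0$.

Thus $u^+$ minimizes both $H[p^-]$ and $H[p^+]$. By the Lagrange multiplier rule,
$$(p^--p^+)D_uf^+=\sum_{q_i=1}\eta_iD_ug_i^{(1),+}$$
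lies in the span of the $D_uc_i^+$, $i\in J^+$. The independence of (3.1) gives $\eta_i=0$ for $q_i=1$. Consequently $(p^--p^+)D_uf^\pm=0$. The last assertion follows by solving $D_uH^a=0$ for $\nu_t$ on each side of $\tau$. ∎

Sums involving $\eta_i$ will range over the constraints of order at least two that are active at $\tau$. Define
$$\begin{gathered}A^\pm=D_tH^a[p^-,\nu^\pm](\tau,u^\pm,\bar y_\tau),\qquad B^\pm=D_yH^a[p^-,\nu^\pm](\tau,u^\pm,\bar y_\tau),\\ \ell^\pm(t,y)=p^-f^-+A^\pm(t-\tau)+B^\pm(y-\bar y_\tau),\qquad\mathcal D_\tau=B^-f^+-B^+f^--[A].\end{gathered}\tag{3.2}$$
The costate in (3.2) is $p^-$ for both signs.

**Lemma 3.3.** *We have*
$$H[p^-](t,u,y)=\ell^\pm(t,y)+O(|t-\tau|^2+|y-\bar y_\tau|^2)\tag{3.3}$$
*if $u=\hat u^\pm(t,y)$, and also if $(u,y)=(\bar u_t,\bar y_t)$ and $\pm(t-\tau)>0$. As $t\downarrow\tau$ and $t\uparrow\tau$, respectively,*
$$\begin{aligned}p_{t-}={}&p^--(t-\tau)B^+-\sum_i\eta_i\big(Dg_i(t,\bar y_t)-(t-\tau)Dg_i^{(1)}(\tau,\bar y_\tau)\big)\\&-\mu((\tau,t))Dg(t,\bar y_t)+o(t-\tau),\\ p_{t+}={}&p^--(t-\tau)B^-+\mu((t,\tau))Dg(t,\bar y_t)+o(\tau-t).\end{aligned}\tag{3.4}$$
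*Finally,*
$$\mathcal D_\tau\ge0,\qquad\mathcal D_\tau-\sum_i\eta_i[a_i]\ge0.\tag{3.5}$$

*Proof.* If $\nu_i^\pm>0$, then $\bar c_i=0$ near $\tau$ on the corresponding side. So $H[p^-]=H^a[p^-,\nu^\pm]$ at the points considered in (3.3). At these points $|u-u^\pm|\le C(|t-\tau|+|y-\bar y_\tau|)$, and (3.3) follows from Taylor's formula and Lemma 3.2.

To obtain (3.4), integrate the costate equation. The function $D_yH^a$ has left limit $B^-$ and right limit $B^+-\sum_i\eta_iDg_iD_yf^+$. For $q_i\ge2$, the right derivative of $t\mapsto Dg_i(t,\bar y_t)$ at $\tau$ is $Dg_i^{(1)}-Dg_iD_yf^+$. The masses $\mu((\tau,t))$ and $\mu((t,\tau))$ tend to zero. These facts give (3.4).

For $t>\tau$, put $w_t=f(t,\hat u^-(t,\bar y_t),\bar y_t)-f(t,\bar u_t,\bar y_t)=-[f]+O(t-\tau)$. If $q_i\ge2$, then $Dg_i(t,\bar y_t)w_t=0$. Hence (2.4), (2.6), (3.3), and (3.4) give, for a.a. $t$,
$$0\le p_tw_t=(t-\tau)\Big(\mathcal D_\tau-\sum_i\eta_i[a_i]\Big)+\mu((\tau,t))[g^{(1)}]+o(t-\tau).$$
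Using $\hat u^+$ for $t<\tau$, we get likewise $0\le(\tau-t)\mathcal D_\tau+\mu((t,\tau))[g^{(1)}]+o(\tau-t)$. The terms containing $\mu$ are nonpositive for $t$ near $\tau$, which proves (3.5). ∎

## 4. Second-order conditions in Pontryagin form

### 4.1. Statement

#### 4.1.1. Critical directions

A *profile* is a measurable function $\rho:\mathbb R\to[0,1]$ such that $\int|s|\,|\rho-\theta|\,ds<\infty$. We associate with it
$$r(s)=\int_{-\infty}^s(\rho-\theta),\qquad\xi=-r(+\infty).$$
In a variation of size $\sigma$, the number $\rho(s)$ is the proportion of time spent near $u^+$ around the instant $\tau+\sigma s$. The profile $\theta(\cdot-\xi)$ simply delays the jump by $\sigma\xi$.

**Definition 4.1.** A *direction* is a triple $d=(v,z,\rho)$. Here $v\in L^2$, $\rho=(\rho_\tau)_{\tau\in\Theta}$ is a family of profiles, $z$ is of class $W^{1,2}$ on each component of $[0,T]\setminus\Theta$, and
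$$\dot z=Df(v,z)\ \text{a.e.},\qquad z^+-z^-=-\xi_\tau[f]\ \text{at each }\tau\in\Theta.\tag{4.1}$$
Put $\psi_i=Dg_i\,z$ and $Z_\tau(s)=z^-+r_\tau(s)[f]$. The direction is *critical* if
$$D\phi(z_0,z_T)\le0,\quad D\Phi^E(z_0,z_T)=0,\quad D\Phi^I_j(z_0,z_T)\le0\ \text{for active }j,\tag{4.2}$$
$$Dc_i(v,z)\le0\ \text{a.e. on }\Delta^0_{c,i},\tag{4.3}$$
$$\psi_i\le0\ \text{on }\mathcal I_i\setminus\Theta,\tag{4.4}$$
$$F_{\tau,i}(s):=g_i^{(1),\pm}s+Dg_i(\tau,\bar y_\tau)Z_\tau(s)\le0\quad\text{for }\pm s\ge0,\ \tau\in\Theta\cap\mathcal I_i.\tag{4.5}$$
The *strict critical cone* $\mathcal C^S$ consists of the critical directions such that $\psi_i=0$ on $\mathcal A_i\setminus\Theta$ for all $i$.

This set is a cone for the dilations $(v,z,\rho)\mapsto(\sigma v,\sigma z,\rho(\cdot/\sigma))$. Its vertex $(0,0,\theta)$ is called the zero direction.

Outside $\Theta$, the derivatives of $\psi_i$ are $\psi_i^{(j)}=Dg_i^{(j)}z$ for $j<q_i$, and $\psi_i^{(q_i)}=Dg_i^{(q_i)}(v,z)$ [3, Lemma 4.4]. By (2.6),
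$$[\psi_i^{(j)}]=-\xi_\tau[g_i^{(j+1)}],\qquad j<q_i.\tag{4.6}$$
In particular, if $q_i\ge2$, then $\psi_i$ is continuous and (4.5) means that $\psi_{i,\tau}\le0$.

#### 4.1.2. Main result

Let $d\in\mathcal C^S$. For $\tau\in\Theta\cap\mathcal I_i$ with $q_i\ge2$, set
$$G_{\tau,i}(s)=\tfrac12a_i^\pm s^2+s\,Dg_i^{(1)}z^+-[a_i]\int_s^\infty(r_\tau+\xi_\tau),\qquad\pm s\ge0.$$
This function is bounded above. Indeed, $G_{\tau,i}'(s)=a_i^\pm s+Dg_i^{(1)}Z_\tau(s)$, which settles a side where $a_i^\pm<0$. On a side where $a_i^\pm=0$, Assumption 3 gives $\tau\in\mathcal A_i$. Strictness and (4.6) then give $Dg_i^{(1)}z^\pm=0$, and $Z_\tau-z^\pm$ is integrable on that half-line.

For $\lambda\in\Lambda_P$, define
$$\begin{aligned}\mathcal J_\tau[\lambda](d)={}&2\mathcal D_\tau\int_{\mathbb R}|s|\,|\rho_\tau-\theta|\,ds-\xi_\tau[B](z^-+z^+)\\&+\sum_i\eta_i\Big(D^2g_i(z^+)^2+2\sup_{\mathbb R}G_{\tau,i}\Big),\end{aligned}\tag{4.7}$$
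$$\Omega^{\mathcal T}[\lambda](d)=-\sum_i\sum_{\tau\in\mathcal T_i\setminus\Theta}\mu_i(\{\tau\})\frac{(Dg_i^{(1)}z_\tau)^2}{a_{i,\tau}},$$
$$\begin{aligned}\Omega[\lambda](d)={}&\int_0^TD^2H^a[p,\nu](v,z)^2dt+D^2\Phi[\beta,\Psi](z_0,z_T)^2+\int_{[0,T]\setminus\Theta}d\mu\,D^2g(z)^2\\&+\Omega^{\mathcal T}[\lambda](d)+\sum_{\tau\in\Theta}\mathcal J_\tau[\lambda](d).\end{aligned}\tag{4.8}$$
These expressions are linear in $\lambda$.

**Theorem 4.2.** *Suppose that Assumptions 1–4 hold and that $(\bar u,\bar y)$ is a Pontryagin minimum of $(P)$. Then each $d\in\mathcal C^S$ admits a multiplier $\lambda\in\Lambda_P$ with*
$$\Omega[\lambda](d)\ge0.$$

*Remark 4.3.*

1. The case $\Theta=\emptyset$ contains [3, Theorem 4.9]. The assumptions made there imply ours (Lemma B.1), the strict critical cone used there is contained in $\mathcal C^S$, and the two forms coincide.
2. Assumption 4 imposes nothing on $g_i$ on the side of a junction $\tau\in\Theta$ where $g_i^{(q_i),\pm}\neq0$. A scalar control may thus be on its bound there, which the surjectivity assumption of [3] excludes.
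3. As in [3], the conclusion is automatic if $\Lambda_P$ contains two opposite multipliers.

The profiles can often be eliminated.

**Proposition 4.4.** *Suppose that at most one state constraint of order one or two is active at $\tau\in\Theta$, and let $d\in\mathcal C^S$. Among the elements of $\mathcal C^S$ that differ from $d$ only by $\rho_\tau$ and have the same $\xi=\xi_\tau$, one minimizes $\mathcal J_\tau[\lambda]$ for all $\lambda\in\Lambda_P$ at once. The minimum is*
$$\mathcal D_\tau(\xi^2+\varpi)-\xi[B](z^-+z^+)+\sum_i\eta_i\Big(D^2g_i(z^+)^2+\sup_s\big\{a_i^+s^2+2sDg_i^{(1)}z^+-[a_i](\xi-s)_+^2\big\}\Big).$$
*Here $\varpi=0$, unless an active first-order constraint satisfies $g_i^{(1),-}>0>g_i^{(1),+}$, in which case*
$$\varpi=\frac{\big(\psi_i^-+g_i^{(1),-}\xi\big)_+^2}{|g_i^{(1),-}g_i^{(1),+}|}.$$

*Proof.* Let $e(s)=r(s)+s_+-(s-\xi)_+$. It equals $\int_{-\infty}^s\rho$ for $s\le\xi$, and $\int_s^\infty(1-\rho)$ for $s\ge\xi$. Thus $e\ge0$ and $e(\pm\infty)=0$. Let $F_i^0,G_i^0$ correspond to the profile $\theta(\cdot-\xi)$, for which $e=0$. Then
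$$2\int|s|\,|\rho-\theta|=\xi^2+2\int e,\qquad F_{\tau,i}=F_i^0+[g_i^{(1)}]e,\qquad G_{\tau,i}(s)=G_i^0(s)-[a_i]\int_s^\infty e,$$
and $2G_i^0$ is the expression in braces. The functions associated with constraints of order at least three do not depend on $e$.

If no constraint of order one or two is active, $e=0$ is optimal because $\mathcal D_\tau\ge0$. If a constraint of order two is active, (3.5) gives $\mathcal D_\tau\int e-\eta_i[a_i]\int_s^\infty e\ge0$ for every $s$. Again $e=0$ is optimal.

Suppose that a first-order constraint is active. The function $F_i^0$ has slope $g_i^{(1),-}$ before $\xi$, slope $g_i^{(1),+}$ after $\xi$, and maximum $\psi_i^-+g_i^{(1),-}\xi$. If one slope vanishes, letting $s$ tend to infinity on that side in (4.5) shows that $e=0$ is admissible. Otherwise (4.5) says that $e\ge(F_i^0)_+/|[g_i^{(1)}]|$. Equality defines a profile, equal to $g_i^{(1),-}/|[g_i^{(1)}]|\in(0,1)$ where $F_i^0>0$, and then $2\int e=\varpi$. ∎

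### 4.2. Proof of Theorem 4.2

#### 4.2.1. Expansion of the Lagrangian

**Lemma 4.5.** *Let $d$ be critical and $\lambda\in\Lambda_P$. Then $\beta D\phi(z_0,z_T)=0$, $\Psi D\Phi(z_0,z_T)=0$, and $\nu_iDc_i(v,z)=0$ a.e. Moreover, $\psi_i=0$ holds $\mu_i$-a.e. outside $\Theta$, and $\eta_i\psi_{i,\tau}=0$ at each $\tau\in\Theta$.*

*Proof.* Integrate $d(pz)$ over the components of $[0,T]\setminus\Theta$. At $\tau\in\Theta$, Lemma 3.2 gives $p^+z^+-p^-z^-=-\sum_i\eta_i\psi_{i,\tau}$. Hence
$$D\Phi[\beta,\Psi](z_0,z_T)+\int_0^T\nu Dc(v,z)\,dt+\int_{[0,T]\setminus\Theta}d\mu\,\psi+\sum_{\tau,i}\eta_i\psi_{i,\tau}=0.$$
Every contribution is nonpositive, so each vanishes. ∎

Fix $\lambda\in\Lambda_P$ and put
$$E(t,u,y)=H[p_t](t,u,y)-H[p_t](t,\bar u_t,\bar y_t)-D_yH^a[p_t,\nu_t](y-\bar y_t).$$
For a trajectory $(u,y)$, with $\delta y=y-\bar y$, integration by parts gives
$$p_{t''+}\delta y_{t''}-p_{t'-}\delta y_{t'}=\int_{t'}^{t''}E(t,u,y)\,dt-\int_{[t',t'']}d\mu\,Dg\,\delta y.\tag{4.9}$$

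Let $d\in\mathcal C^S$ and $L>0$. Consider trajectories $(u^k,y^k)$, numbers $\sigma=\sigma_k\to0^+$, and measurable functions $\chi^k_\tau$ with values in $\{0,1\}$. Put $z^k=(y^k-\bar y)/\sigma$, and assume that
$$\begin{gathered}z^k\text{ is uniformly bounded},\qquad z^k\to z\text{ locally uniformly on }[0,T]\setminus\Theta,\\ z^k_{\tau+\sigma s}\to Z_\tau(s)\text{ uniformly on }[-L,L],\qquad\chi_\tau^k\rightharpoonup\rho_\tau\text{ weakly* in }L^\infty(-L,L).\end{gathered}\tag{4.10}$$
The *layer* at $\tau$ is the interval $(t^-,t^+)$, where $t^\pm=\tau\pm L\sigma$. Let $O_k$ be the complement of the layers in $[0,T]$. For $t=\tau+\sigma s$ in a layer, put
$$R^k_t=H[p^-](t,u^k_t,y^k_t)-\ell^\pm(t,y^k_t),$$
with the sign $+$ if $\chi^k_\tau(s)=1$ and the sign $-$ otherwise. With $\mu^-_k=\mu((t^-,\tau))$ and $\mu^+_k=\mu((\tau,t^+))$, define
$$\begin{aligned}\mathcal L_k={}&\beta\big(\phi(y^k_0,y^k_T)-\phi(\bar y_0,\bar y_T)\big)+\Psi\Phi(y^k_0,y^k_T)+\int_{O_k}d\mu\,g(t,y^k)\\&+\sum_\tau\Big(\mu_k^-g(t^-,y^k_{t^-})+\mu_k^+g(t^+,y^k_{t^+})+\sum_i\eta_i\max_{[t^-,t^+]}g_i(t,y^k_t)\Big).\end{aligned}$$

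**Lemma 4.6.** *Under (4.10),*
$$\begin{aligned}\mathcal L_k={}&\int_{O_k}E(t,u^k,y^k)\,dt+\sum_\tau\int_{t^-}^{t^+}R^k\,dt\\&+\frac{\sigma^2}2\Big(D^2\Phi[\beta,\Psi](z_0,z_T)^2+\int_{[0,T]\setminus\Theta}d\mu\,D^2g(z)^2+\sum_\tau\mathcal J^L_\tau\Big)+o(\sigma^2).\end{aligned}\tag{4.11}$$
*The numbers $\mathcal J^L_\tau$ depend only on $\lambda,d,L$, and $\liminf_{L\to\infty}\mathcal J_\tau^L\ge\mathcal J_\tau[\lambda](d)$. If $\rho_\tau=\theta$ outside $[-L,L]$, then $\mathcal J_\tau^L\le\mathcal J_\tau[\lambda](d)$.*

*Proof.* Summing (4.9) over the components of $O_k$, we get
$$D\Phi[\beta,\Psi](\delta y_0,\delta y_T)+\int_{O_k}d\mu\,Dg\,\delta y=\int_{O_k}E\,dt+\sum_\tau X_\tau,\tag{4.12}$$
where $X_\tau=p_{(t^+)-}\delta y_{t^+}-p_{(t^-)+}\delta y_{t^-}$. By Taylor's formula, complementarity, and dominated convergence, the left side equals the first line of $\mathcal L_k$ minus
$$\frac{\sigma^2}2\Big(D^2\Phi[\beta,\Psi](z_0,z_T)^2+\int_{[0,T]\setminus\Theta}d\mu\,D^2g(z)^2\Big)+o(\sigma^2).$$

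We now compute $X_\tau$, omitting the index $\tau$ elsewhere. By (3.4),
$$\begin{aligned}X_\tau={}&p^-(\delta y_{t^+}-\delta y_{t^-})-\sigma^2L\big(B^+Z(L)+B^-Z(-L)\big)\\&-\sum_\pm\mu_k^\pm Dg(t^\pm,\bar y_{t^\pm})\delta y_{t^\pm}\\&-\sum_i\eta_i\big(Dg_i(t^+,\bar y_{t^+})\delta y_{t^+}-\sigma^2L\,Dg_i^{(1)}Z(L)\big)+o(\sigma^2).\end{aligned}\tag{4.13}$$

*First line.* The state equation, (3.3), and (4.10) give
$$p^-(\delta y_{t^+}-\delta y_{t^-})=\int_{t^-}^{t^+}R^k+\sigma^2\int_{-L}^L\Big(B^\pm Z+r'\big(([A]+[B]f^\pm)s+[B]Z\big)\Big)ds+o(\sigma^2),$$
where $\pm$ is the sign of $s$. Integrate $B^\pm Z$ by parts on each half of $[-L,L]$, and use
$$Z'=r'[f],\qquad[A]+[B]f^\pm-B^\pm[f]=-\mathcal D_\tau,\qquad-sr'=|s|\,|\rho-\theta|.$$
The first line of (4.13) becomes $\int_{t^-}^{t^+}R^k+\frac12\sigma^2K^L+o(\sigma^2)$, where
$$K^L=2\mathcal D_\tau\int_{-L}^L|s|\,|\rho-\theta|\,ds+\big(r(L)-r(-L)\big)[B]\big(Z(L)+Z(-L)\big).$$

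*Second line.* We have $\mu_k^\pm\to0$. For large $k$, a component $\mu^\pm_{k,i}$ can be nonzero only on the side of a boundary arc, where $\bar g_{i,t^\pm}=0$. The second line therefore equals $-\sum_\pm\mu_k^\pm g(t^\pm,y^k_{t^\pm})+o(\sigma^2)$.

*Third line.* Put
$$G_i^L(s)=\tfrac12a_i^\pm s^2+sDg_i^{(1)}Z(L)-[a_i]\int_s^L(r-r(L)).$$
Since $\bar g_{i,t^+}=\frac12a_i^+L^2\sigma^2+o(\sigma^2)$, the factor of $-\eta_i$ is
$$g_i(t^+,y^k_{t^+})-\sigma^2G_i^L(L)-\tfrac12\sigma^2D^2g_i(Z(L))^2+o(\sigma^2).$$
At $t=\tau+\sigma s$, the time derivative of $g_i(t,y^k_t)$ is $g_i^{(1)}(t,y_t^k)=\sigma(G_i^L)'(s)+o(\sigma)$, uniformly in the layer. Consequently
$$g_i(t^+,y^k_{t^+})-\sigma^2G_i^L(L)=\max_{[t^-,t^+]}g_i(t,y_t^k)-\sigma^2\max_{[-L,L]}G_i^L+o(\sigma^2).$$

Substitution in (4.12) proves (4.11), with
$$\mathcal J^L_\tau=K^L+\sum_i\eta_i\Big(D^2g_i(Z(L))^2+2\max_{[-L,L]}G_i^L\Big).$$
As $L\to\infty$, we have $Z(\pm L)\to z^\pm$ and $L|r(L)+\xi|\le\int_L^\infty s(1-\rho)\to0$. Thus $G_i^L\to G_{\tau,i}$ pointwise, which gives the lower limit. If $\rho=\theta$ outside $[-L,L]$, then $Z(\pm L)=z^\pm$ and $G_i^L=G_{\tau,i}$ on $[-L,L]$, which gives the last assertion. ∎

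#### 4.2.2. Proof of the theorem

A direction $d\in\mathcal C^S$ is *radial* if $v$ is bounded, each $\rho_\tau-\theta$ has compact support, and, for some $\delta,\varepsilon>0$ and all $i$,
$$Dc_i(v,z)\le0\ \text{a.e. on }\Delta^\delta_{c,i},\qquad\psi_i^{(q_i)}=0\ \text{a.e. on }\Delta^\varepsilon_{g,i}.$$

**Lemma 4.7.** *For each radial $d$ there is a test sequence whose residual satisfies $\langle\lambda,b\rangle\le\frac12\Omega[\lambda](d)$ for all $\lambda\in\Lambda_P$.*

*Proof.* Take $\sigma=\sigma_k\downarrow0$ and $\varepsilon_k=\sigma^2$. Let $L$ be so large that $\rho_\tau=\theta$ outside $[-L,L]$ for all $\tau$. We may increase $L$ in step (a).

(a) *The linearized constraints.* For small $\sigma$ we have $\bar c+\sigma Dc(v,z)\le0$. We claim that
$$\bar g_i+\sigma\psi_i\le0\quad\text{on }O_k,\text{ outside a fixed small neighborhood of }\mathcal T_i\setminus\Theta.\tag{4.14}$$
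This is clear on $\mathcal I_i$ and at a fixed distance from $\mathcal I_i$. By symmetry, it remains to consider a right neighborhood of a right endpoint $\tau\notin\mathcal T_i\setminus\Theta$ of a component of $\mathcal I_i$.

Suppose first that this neighborhood lies in $\Delta^\varepsilon_{g,i}$, so that $\psi_i^{(q_i)}=0$ there. If $q_i=1$, then $\psi_i$ is constant there. It is nonpositive by (4.4), or by letting $s\to+\infty$ in (4.5). If $q_i\ge2$, then $\tau$ ends a boundary arc. The derivatives of $\psi_i$ of order less than $q_i$ vanish at $\tau-$, and by (4.6) they do not jump. Hence $\psi_i=0$ in the neighborhood.

Otherwise $\tau\in\Theta$. Put $q=2$ if $\tau\in\mathcal T_i$, and $q=q_i$ if not. Assumption 3 or the definition of $\Delta^\varepsilon_{g,i}$, together with (4.5) and (4.6), gives
$$\bar g_{i,t}\le-\kappa(t-\tau)^q,\qquad\psi_{i,t}\le C(t-\tau)^{q-1}.$$
Thus (4.14) holds if $L\ge C/\kappa$.

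We need one more estimate. Let $q_i\ge2$, $\tau\in\Theta\cap\mathcal I_i$, and $\psi_{i,\tau}=0$. Uniformly for $t\ge t^+$ in a fixed neighborhood of $\tau$,
$$(\bar g_i+\sigma\psi_i)_t\le(\bar g_i+\sigma\psi_i)_{t^+}+o(\sigma^2),\tag{4.15}$$
and likewise on the left. Indeed, if $a_i^+<0$, the derivative of this function is at most $-\kappa(t-\tau)+C\sigma$, which is nonpositive for $L$ large. If $a_i^+=0$, then $\dot\psi_i^+=0$, so the right side of (4.15) is $o(\sigma^2)$ and (4.14) applies.

(b) *The trajectories.* Divide $[-L,L]$ into cells of length at most $\sigma$. Choose $\chi_\tau^k$ with values in $\{0,1\}$ and with the same integral as $\rho_\tau$ on each cell. Put $y_0^k=\bar y_0+\sigma z_0$, and $u^k=\bar u+\sigma v$ on $O_k$. In the layer at $\tau$, use the feedback $\hat u^+$ when $\chi^k_\tau((t-\tau)/\sigma)=1$, and $\hat u^-$ otherwise.

In a layer, $\dot y^k=f^-+\chi_\tau^k[f]+O(\sigma)$ and $\dot{\bar y}=f^-+\theta[f]+O(\sigma)$. The primitives of $\chi_\tau^k$ and $\rho_\tau$ differ by at most $\sigma$, and $z_{t^\pm}=z^\pm+O(\sigma)$. Proceeding from left to right, with Gronwall's lemma on the components of $O_k$, we find that $y^k$ exists for large $k$ and that
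$$z^k=z+O(\sigma)\ \text{on }O_k,\qquad z^k_{\tau+\sigma s}=Z_\tau(s)+O(\sigma)\ \text{for }|s|\le L.$$
Thus (4.10) holds.

The functions $w^k=(z^k-z)/\sigma$ and their derivatives are uniformly bounded on $O_k$. Along a subsequence, $\sup_{O_k}|w^k-w|\to0$ for some $w$ that is Lipschitz on each component of $[0,T]\setminus\Theta$. Uniformly on $O_k$,
$$\begin{aligned}g(t,y^k)&=\bar g+\sigma\psi+\sigma^2\hat g+o(\sigma^2),&\hat g&=Dg\,w+\tfrac12D^2g(z)^2,\\ c(t,u^k,y^k)&=\bar c+\sigma Dc(v,z)+\sigma^2\hat c+o(\sigma^2),&\hat c&=D_yc\,w+\tfrac12D^2c(v,z)^2.\end{aligned}\tag{4.16}$$
The functions $\phi$ and $\Phi$ have similar expansions, with second-order coefficients $\hat\phi$ and $\hat\Phi$.

In the layers, $c\le0$, and each state constraint active at $\tau$ equals $\sigma F_{\tau,i}(s)+O(\sigma^2)\le C\sigma^2$. Near $\tau\in\mathcal T_i\setminus\Theta$,
$$(\bar g_i+\sigma\psi_i)_t\le\big(\tfrac12a_{i,\tau}+o(1)\big)(t-\tau)^2+\sigma\big(\dot\psi_{i,\tau}+o(1)\big)(t-\tau),\tag{4.17}$$
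where $o(1)$ refers to $t\to\tau$. The right side is at most $C\sigma^2$. The inward condition holds uniformly, by (2.5) on $O_k$ and by the independence of (3.1) in the layers. Together with (a) and (4.2), this shows that $(u^k,y^k)$ is a test sequence.

(c) *The residual.* After a further extraction, $\sigma^{-2}\max_{[t^-,t^+]}g_i(t,y^k_t)$ has a limit $\hat g_{i,\tau}\in[-\infty,\infty)$ for all $i$ and $\tau\in\Theta$. This defines $\hat g$ on $\Theta$.

Fix $\lambda\in\Lambda_P$. By Lemma 4.5 and (4.16), the terms of $\mathcal L_k$ containing $\mu_k^\pm$ are $o(\sigma^2)$, and
$$\sigma^{-2}\Big(\mathcal L_k+\int_{O_k}\nu c(t,u^k,y^k)\,dt\Big)\to V:=\beta\hat\phi+\Psi\hat\Phi+\int_0^T\nu\hat c\,dt+\int_{[0,T]}d\mu\,\hat g.$$
On $O_k$, stationarity gives $E+\nu c=\frac12\sigma^2D^2H^a(v,z)^2+o(\sigma^2)$. In the layers, $R^k=O(\sigma^2)$ by (3.3). Lemma 4.6 therefore yields
$$V\le\tfrac12\big(\Omega[\lambda](d)-\Omega^{\mathcal T}[\lambda](d)\big).$$

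On the other hand, $b^0\le\hat\phi$, $b^E=\hat\Phi^E$, $b^I\le\hat\Phi^I$, and $b^c\le\hat c$. For the state constraints:

- $b_i^g\le\hat g_i$ outside $\Theta\cup\mathcal T_i$, by (4.14);
- $b^g_{i,\tau}\le\hat g_{i,\tau}-\dot\psi_{i,\tau}^2/(2a_{i,\tau})$ at $\tau\in\mathcal T_i\setminus\Theta$, by (4.17);
- $b^g_{i,\tau}\le\hat g_{i,\tau}$ at $\tau\in\Theta$ if $\eta_i>0$, by Lemma 4.5, (4.15), and (4.16).

Hence $\langle\lambda,b\rangle\le V+\frac12\Omega^{\mathcal T}[\lambda](d)\le\frac12\Omega[\lambda](d)$. ∎

The next lemma is proved in section 4.2.3.

**Lemma 4.8.** *For each $d\in\mathcal C^S$ there are radial directions $d^k$ such that $v^k\to v$ in $L^2$, $z^k\to z$ uniformly, $\int|s|\,|\rho^k_\tau-\rho_\tau|\to0$ for each $\tau$, and $\Omega[\lambda](d^k)\to\Omega[\lambda](d)$ for each $\lambda\in\Lambda_P$.*

*Proof of Theorem 4.2.* Take $d^k$ from Lemma 4.8. By Proposition 3.1 and Lemma 4.7, there are normalized $\lambda^k\in\Lambda_P$ with $\Omega[\lambda^k](d^k)\ge0$. The span of $\Lambda_P$ is finite-dimensional (Lemma B.2). By (F2), a subsequence thus converges in norm to some $\lambda\in\Lambda_P$. Expanding $\lambda^k$ in a basis formed by elements of $\Lambda_P$, we obtain $\Omega[\lambda](d)=\lim\Omega[\lambda^k](d^k)\ge0$. ∎

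#### 4.2.3. A density result

Let $Y=\prod_iL^2(\Delta^{\delta'}_{c,i})\times\prod_iL^2(\Delta^{\varepsilon'}_{g,i})$. To a solution $(v,z)$ of (4.1), associate
$$w=(w_c,w_g)=\big((Dc_i(v,z))_i,(Dg_i^{(q_i)}(v,z))_i\big)=:Mv+M'z\in Y$$
and $v^0=(I-M^\dagger M)v$. Conversely, given $w\in Y$, $v^0\in L^2$ with $Mv^0=0$, and $z_0$, we recover $(v,z)$ by substituting
$$v=M^\dagger(w-M'z)+v^0\tag{4.18}$$
in (4.1). For fixed $(\xi_\tau)$, this is an affine homeomorphism between the triples $x=(w,v^0,z_0)$ and the solutions of (4.1). If $x$ is essentially bounded, so is $v$.

*Proof of Lemma 4.8.* (a) We first keep the profiles fixed. Let $\bar x=(\bar w,\bar v^0,z_0)$ correspond to $d$. For large $k$, put
$$\Xi_i^k=(\Delta_{c,i}^{1/k}\setminus\Delta^0_{c,i})\cup\{t\in\Delta^0_{c,i}:\bar w_{c,i}>-1/k\}.$$
Let $X^k$ be the space of essentially bounded triples with $w_{c,i}=0$ on $\Xi_i^k$ and $w_{g,i}=0$ on $\Delta_{g,i}^{1/k}$. These spaces increase with $k$; let $X$ be their union.

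Define $x^k\in X^k$ by setting the components of $\bar w$ to zero on these sets, projecting their values onto $[-k,k]$ elsewhere, and replacing $\bar v^0$ by $\bar v^0\mathbf 1_{\{|\bar v^0|\le k\}}$. Since $\bar w_{c,i}=0$ a.e. on $\bigcap_k\Xi_i^k$ and $\bar w_{g,i}=0$ a.e. on $\mathcal A_i$, we have $x^k\to\bar x$.

Let $\Pi$ be the linear part of the map that sends $x$ to the one-sided values of $z$ on $\Sigma$. The space $\Pi X$ is finite-dimensional, so it contains $\Pi\bar x$. Choose a linear right inverse $S:\Pi X\to X$. Its range lies in some $X^{k_0}$. For $k\ge k_0$, put
$$\tilde x^k=x^k+S\Pi(\bar x-x^k)\in X^k.$$
The correction tends to zero in $L^\infty$. The corresponding $(v^k,z^k)$ tend to $(v,z)$, and $z^k$ has the same one-sided values as $z$ on $\Sigma$.

Conditions (4.2) and (4.5) are therefore preserved, and so is (4.4) at isolated contact points. On boundary arcs, $\psi_i^{(q_i)}$ vanishes and the lower derivatives are unchanged on $\Sigma$, so $\psi_i$ still vanishes there. Finally, $\tilde w^k_{c,i}$ is zero on $\Delta^{1/k}_{c,i}\setminus\Delta^0_{c,i}$, nonpositive on $\Delta^0_{c,i}\cap\Xi_i^{k_0}$, and at most $-1/k_0+o(1)$ on the rest of $\Delta^0_{c,i}$.

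(b) We now modify a profile $\rho$. Let $m^-=\int_{-\infty}^{-k}\rho$ and $m^+=\int_k^\infty(1-\rho)$. Define $\rho^k$ to be $\rho$ on $[-k,k]$, $1$ on $[-k-m^-,-k)$, $0$ on $(k,k+m^+]$, and $\theta$ elsewhere. Then $\xi$ is unchanged, $r^k=r$ on $[-k,k]$, and
$$\int|s|\,|\rho^k-\rho|+\|r^k-r\|_1\le C\int_{|s|>k}|s|\,|\rho-\theta|\to0.$$
In particular, the functions $G_{\tau,i}$ converge uniformly.

Condition (4.5) needs checking only for $q_i=1$. In that case $F_{\tau,i}'=(1-\rho)g_i^{(1),-}+\rho g_i^{(1),+}$. If one of $g_i^{(1),\pm}$ vanishes, then $F_{\tau,i}$ is monotone, and its supremum is the corresponding $\psi_i^\pm$, which is unchanged. If neither vanishes, the new function is negative outside $[-k,k]$ for large $k$, and unchanged inside.

Combining (a) and (b), we obtain radial directions with the required convergences. ∎

## 5. Characterization of quadratic growth

### 5.1. Statement

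**Assumption 5.** The map $c$ is $C^2$ in $(t,u,y)$. The sets $\{u:c(t,u,y)\le0\}$ are bounded, uniformly for $t\in[0,T]$ and $y$ near $\bar y_t$. Whenever $c(t,u,\bar y_t)\le0$, there is $w$ with $c(t,u,\bar y_t)+D_uc(t,u,\bar y_t)w<0$.

**Assumption 6.** Some $\lambda^{\rm sc}\in\Lambda_P$ satisfies, for all $i$, $\nu_i>0$ a.e. on $\Delta^0_{c,i}$ and $\mathcal A_i\subset\operatorname{supp}\mu_i$.

For $\tau\in\Theta$, let $u^\tau_t$ be the value on the other side of the jump: $u^+$ if $t<\tau$, and $u^-$ if $t>\tau$. Define
$$\Gamma(t,u)=|u-\bar u_t|^2\prod_{\tau\in\Theta}\big(|t-\tau|+|u-u_t^\tau|^2\big),\qquad\gamma(u,y)=|y_0-\bar y_0|^2+\int_0^T\Gamma(t,u_t)\,dt,$$
$$|d|^2=|z_0|^2+\|v\|_2^2+\sum_\tau\int|s|\,|\rho_\tau-\theta|\,ds.$$
By Assumption 2, there is $\kappa>0$ such that at most one factor of $\Gamma(t,u)$ is smaller than $\kappa$. For $\alpha>0$, let $\Lambda_P^\alpha$ be the set of $\lambda\in\Lambda_P$ for which (2.4) holds with $\alpha\Gamma(t,u)$ as its right side.

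**Theorem 5.1.** *Let Assumptions 1–6 hold, and consider the following properties.*

*(i) There are $\alpha,\varepsilon>0$ such that $\phi(y_0,y_T)\ge\phi(\bar y_0,\bar y_T)+\alpha\gamma(u,y)$ for all feasible $(u,y)$ with $\|y-\bar y\|_\infty\le\varepsilon$.*

*(ii) The same holds for the feasible $(u,y)$ with $\|u-\bar u\|_1+\|y-\bar y\|_\infty\le\varepsilon$.*

*(iii) There is $\alpha>0$ such that each $d\in\mathcal C^S$ admits $\lambda\in\Lambda^\alpha_P$ with $\beta=1$ and $\Omega[\lambda](d)\ge\alpha|d|^2$.*

*(iv) The set $\Lambda_P^\alpha$ is nonempty for some $\alpha>0$, and each nonzero $d\in\mathcal C^S$ admits $\lambda\in\Lambda_P$ with $\Omega[\lambda](d)>0$.*

*Then (iii) ⇒ (iv) ⇒ (i) ⇒ (ii). If $\beta>0$ for every $\lambda\in\Lambda_P$, the four properties are equivalent.*

*Remark 5.2.* For $\lambda\in\Lambda_P^\alpha$, the Hamiltonian has no minimizers at $\tau\in\Theta$ other than $u^\pm$. This excludes the usual bang-bang switches of control-affine problems. Theorem 4.2 has no such restriction.

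### 5.2. Proof of Theorem 5.1

**Lemma 5.3.** *Let $\lambda\in\Lambda_P^\alpha$. There is $C$ with the following properties. For a.a. $t$, if $c(t,u,y)\le0$ and $|y-\bar y_t|\le1/C$, then*
$$E(t,u,y)\ge\alpha\Gamma(t,u)-C|y-\bar y_t|\big(|u-\bar u_t|+|y-\bar y_t|\big).\tag{5.1}$$
*If $\tau\in\Theta$, $c(t,u,y)\le0$, and $h:=|t-\tau|+|y-\bar y_\tau|\le1/C$, then for both signs*
$$H[p^-](t,u,y)\ge\ell^\pm(t,y)-Ch\big(h+|u-u^\pm|\big).\tag{5.2}$$

*Proof.* By Assumption 5, $U(t)=\{u:c(t,u,\bar y_t)\le0\}$. By compactness, the vectors $w$ in that assumption can be chosen bounded, with a uniform margin, on a neighborhood of the graph of $U$. Moving along them, we obtain
$$\operatorname{dist}(u,U(t'))\le C\big(|t-t'|+|y-\bar y_{t'}|\big)$$
whenever $c(t,u,y)\le0$ and the right side is small. Together with the growth of the Hamiltonian and Lemma 3.2, this proves (5.1) and (5.2) when $u$ stays at a fixed positive distance from $\bar u_t$ and $u^\pm$, respectively.

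Let now $u$ be close to $\bar u_t$. By Assumption 4 and the implicit function theorem, there is $u'$ with $|u'-u|\le C|y-\bar y_t|$ and $c_i(t,u',\bar y_t)=c_i(t,u,y)$ whenever $t\in\Delta_{c,i}^{\delta'}$. The constants are uniform in $t$. The other constraints remain negative, so $u'\in U(t)$. Since $D_uH^a=0$,
$$\begin{aligned}H(t,u,y)-H(t,u',\bar y_t)&=H^a(t,u,y)-H^a(t,u',\bar y_t)\\&=D_yH^a\,(y-\bar y_t)+O\big(|y-\bar y_t|(|u-\bar u_t|+|y-\bar y_t|)\big).\end{aligned}$$
The difference $\Gamma(t,u)-\Gamma(t,u')$ obeys the same error bound, because $D_u\Gamma(t,\bar u_t)=0$. The growth inequality at $u'$ now gives (5.1).

For (5.2) with $u$ close to $u^\pm$, choose $u'$ with $|u'-u|\le Ch$ and $c_i(\tau,u',\bar y_\tau)=c_i(t,u,y)$ for $i\in J^\pm$. Expand $H^a[p^-,\nu^\pm]$ in the same way, and use $H[p^-](\tau,u',\bar y_\tau)\ge p^-f^-$. ∎

*Proof of Theorem 5.1.* The implications (iii) ⇒ (iv) and (i) ⇒ (ii) are immediate.

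**(iv) ⇒ (i).** Suppose that (i) fails. There are then feasible $(u^k,y^k)$ such that $y^k\to\bar y$ uniformly, $\sigma^2:=\gamma(u^k,y^k)>0$, and the increment of the cost is at most $\sigma^2/k$. The controls are uniformly bounded. Take $\lambda^*\in\Lambda_P^\alpha$. Identity (4.9) on $[0,T]$, feasibility, and (5.1) give
$$\alpha\int_0^T\Gamma(t,u^k)\,dt\le C\sigma^2/k+C\|y^k-\bar y\|_\infty\big(\|u^k-\bar u\|_1+\|y^k-\bar y\|_\infty\big).\tag{5.3}$$
In particular, $\sigma\to0$.

(a) *The limit direction.* For large $k$, the sets
$$P_k=\{t:|u^k_t-\bar u_t|^2\le\sigma^{1/2}\},\qquad N_{k,\tau}=\{t:|t-\tau|+|u^k_t-u^\tau_t|^2\le\sigma^{1/2}\}$$
are disjoint. Let $Q_k$ be the rest of $[0,T]$. Since at most one factor of $\Gamma$ is small,
$$\int_{P_k}|u^k-\bar u|^2\le C\sigma^2,\qquad\int_{N_{k,\tau}}|t-\tau|\le C\sigma^2,\qquad|Q_k|\le C\sigma^{3/2}.\tag{5.4}$$
It follows that $|N_{k,\tau}|=O(\sigma)$ and $\|u^k-\bar u\|_1=O(\sigma)$. By Gronwall's lemma, $z^k=(y^k-\bar y)/\sigma$ is uniformly bounded.

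Put $v^k=\mathbf 1_{P_k}(u^k-\bar u)/\sigma$. Let $\chi_\tau^k(s)=1-\theta(s)$ if $\tau+\sigma s\in N_{k,\tau}$, and $\chi_\tau^k(s)=\theta(s)$ otherwise. By (5.4), $\int|s|\,|\chi^k_\tau-\theta|\le C$. Along a subsequence, $v^k\rightharpoonup v$ in $L^2$, and $\chi^k_\tau$ converges weakly\* to a profile $\rho_\tau$. The moment bound also shows that $r_\tau^k(s)=\int_{-\infty}^s(\chi_\tau^k-\theta)$ converges to $r_\tau$ uniformly on $\mathbb R$.

Expanding the dynamics on $P_k$, $N_{k,\tau}$, and $Q_k$, we find
$$\frac d{dt}\Big(z_t^k-\sum_\tau r_\tau^k\Big(\frac{t-\tau}\sigma\Big)[f]\Big)=Df(v^k,z^k)+o(1)\quad\text{in }L^1.$$
The functions in parentheses are thus equicontinuous, and a subsequence converges uniformly. We obtain a direction $d=(v,z,\rho)$ for which (4.10) holds for every $L$.

Divide the cost inequality and the active constraints by $\sigma$, and pass to the limit. For the mixed constraints, restrict to $P_k$ and use weak convergence. For (4.5), use the instants $\tau+\sigma s$. This shows that $d$ is critical. Lemma 4.5, applied to $\lambda^{\rm sc}$, then gives $d\in\mathcal C^S$ and
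$$Dc_i(v,z)=0\quad\text{a.e. on }\Delta^0_{c,i}.\tag{5.5}$$
If $d$ were zero, $z^k$ would tend to zero uniformly. Dividing (5.3) by $\sigma^2$ would then give $\alpha\le0$. Hence $d$ is nonzero.

Choose $\lambda\in\Lambda_P$ with $\Omega[\lambda](d)>0$. Adding a small multiple of $\lambda^*+\lambda^{\rm sc}$, we may assume that $\lambda\in\Lambda_P^{\alpha'}$ for some $\alpha'>0$, and that $\nu_i>0$ a.e. on $\Delta^0_{c,i}$. We estimate the terms of (4.11) for this multiplier.

(b) *The left side.* At $\tau\in\mathcal T_i\setminus\Theta$ we have, for each fixed $s$,
$$0\ge g_i(\tau+\sigma s,y^k_{\tau+\sigma s})=g_i(\tau,y_\tau^k)+\sigma^2\big(\tfrac12a_{i,\tau}s^2+\dot\psi_{i,\tau}s\big)+o(\sigma^2).$$
Take $s=-\dot\psi_{i,\tau}/a_{i,\tau}$. All other constraint terms in $\mathcal L_k$ are nonpositive, so
$$\limsup\sigma^{-2}\mathcal L_k\le-\tfrac12\Omega^{\mathcal T}[\lambda](d).\tag{5.6}$$

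(c) *The layers.* By (5.2), $R^k\ge-C\sigma^{5/4}$ outside $Q_k$, and $R^k\ge-C\sigma$ on $Q_k$. Thus, for fixed $L$,
$$\liminf\sigma^{-2}\int_{t^-}^{t^+}R^k\,dt\ge0.\tag{5.7}$$

(d) *The outer integral.* For a.a. $t$, the point $\bar u_t$ minimizes $H-\alpha'\Gamma$ on $U(t)$, and the active gradients $D_uc_i$ are independent. Hence $D^2_{uu}H^a$ is positive definite on their common kernel. By Finsler's lemma, the form
$$\mathcal Q_{j,t}(v,z)=D^2H^a(v,z)^2+j\sum_{i:\,\bar c_{i,t}=0}\big(Dc_i(v,z)\big)^2$$
is convex in $v$ for all large $j$, depending on $t$. Let $S_j$ be the set of $t$ where it is convex in $v$ and $\nu_{i,t}\ge1/j$ for every active $i$. These sets increase to a set of full measure.

Fix $j$. On $S_j\cap P_k$, for large $k$, each active constraint satisfies $-\nu_ic_i(t,u^k,y^k)\ge\frac j2c_i(t,u^k,y^k)^2$. Writing $H=H^a-\nu c$ and expanding, we get on this set
$$\sigma^{-2}E\ge\tfrac12\mathcal Q_{j,t}(v^k,z^k)-o(1)\big(|v^k|^2+|z^k|^2\big).$$
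By (5.1), $E\ge-C\sigma^2(|v^k|+1)$ on $P_k\setminus S_j$, and $E\ge-C\sigma$ on $O_k\setminus P_k$. By (5.4), the last set has measure at most $C\sigma/L+o(\sigma)$.

Moreover, $\mathbf 1_{O_k}v^k\rightharpoonup v$ and $\mathbf 1_{O_k\cap P_k}z^k\to z$ in $L^2$. Weak lower semicontinuity and (5.5) now give
$$\liminf\sigma^{-2}\int_{O_k}E\,dt\ge\frac12\int_{S_j}D^2H^a(v,z)^2dt-C(T-|S_j|)^{1/2}-\frac CL,\tag{5.8}$$
with $C$ independent of $j$ and $L$.

Insert (5.6)–(5.8) in (4.11), then let $j\to\infty$ and $L\to\infty$. We obtain $\Omega[\lambda](d)\le0$, a contradiction.

**(ii) ⇒ (iii).** Add a state $x$ with $\dot x=\Gamma(t,u)$ and $x_0=0$, and replace the cost by
$$\phi(y_0,y_T)-\alpha|y_0-\bar y_0|^2-\alpha x_T.$$
The new dynamics is uniformly quasi-$C^1$, and $(\bar u,\bar y,0)$ is a Pontryagin minimum by (ii). The costate of $x$ is the constant $-\alpha\beta$. The Pontryagin multipliers of the new problem therefore correspond to the $\lambda\in\Lambda_P$ that satisfy (2.4) with right side $\alpha\beta\Gamma$.

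Let $d$ be radial, and take the test sequence of Lemma 4.7. On $O_k$ we have $\Gamma\ge\kappa\sigma^2|v|^2$. In the part of a layer where $\chi_\tau^k\ne\theta$, we have $\Gamma\ge\kappa|t-\tau|$. Hence $\liminf\sigma^{-2}\gamma(u^k,y^k)\ge\kappa|d|^2$, with $\kappa$ independent of $d$. Proposition 3.1, applied to the new problem, gives a normalized multiplier of the above kind such that
$$\Omega[\lambda](d)\ge2\alpha\beta\kappa|d|^2.$$
This conclusion extends to every $d\in\mathcal C^S$ by Lemma 4.8, as in the proof of Theorem 4.2. The growth inequality passes to the limit because the costates converge uniformly. Dividing by $\beta>0$ gives (iii). ∎

## Appendix A. Proof of Proposition 3.1

(a) *Reduction.* The function $b^g$ is upper semicontinuous and bounded above. Thus $b$ is the pointwise limit of a nonincreasing sequence $b_j$ with $b_j^E=b^E$, $b^0_j$ and $b^I_j$ finite, $b_j^c\in L^\infty$, and $b_j^g$ continuous.

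Suppose that there are normalized multipliers with $\langle\lambda_j,b_j\rangle\ge0$. A limit point $\lambda$ given by (F2) satisfies $\langle\lambda,b_j\rangle\ge0$ for all $j$, and monotone convergence gives $\langle\lambda,b\rangle\ge0$. We may therefore replace $b$ by one of these majorants. By compactness of $[0,T]$, we then have $g(\cdot,y^k)\le\varepsilon_k(b^g+o(1))$ uniformly.

(b) *Separation.* Let $\mathcal W$ be the convex cone of all $\omega=(v,\zeta_0,\alpha,K)$, where $v\in L^\infty$, $\zeta_0\in\mathbb R^n$, $K\ge0$, and $\alpha=(\alpha^j)$ is a finitely supported sequence of nonnegative bounded measurable functions. With the controls from (F1), let $\zeta$ start at $\zeta_0$ and solve
$$\dot\zeta=Df(v,\zeta)+\sum_j\alpha^j\big(f(t,\check u^j,\bar y)-f(t,\bar u,\bar y)\big).$$
Define the affine map
$$b(\omega)=b+\big(D\phi(\zeta_0,\zeta_T),\ D\Phi^E(\zeta_0,\zeta_T),\ K\Phi^I(\bar y_0,\bar y_T)+D\Phi^I(\zeta_0,\zeta_T),\ K\bar c+Dc(v,\zeta),\ K\bar g+Dg\,\zeta\big).$$
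Let $\mathcal W^-$ be the convex set of those $\omega$ for which all components except $b^E(\omega)$ are bounded above by a negative constant. We show in (c) that $0$ is not interior to $b^E(\mathcal W^-)$.

Admit this for the moment. If $\mathcal W^-$ is empty, separate the range of the inequality components from the open negative cone. Otherwise, choose $\Psi'\ne0$ with $\Psi'b^E\ge0$ on $\mathcal W^-$, and separate in the same way after adjoining the component $\Psi'b^E(\omega)$. In both cases we obtain a nonzero $\lambda=(\beta,\Psi,\nu,\mu)$, with $\nu\in(L^\infty)^*$ and $\beta,\Psi^I,\nu,\mu\ge0$, such that $\langle\lambda,b(\omega)\rangle\ge0$ on $\mathcal W$.

Thus $\langle\lambda,b\rangle\ge0$, and the linear part of this function of $\omega$ is nonnegative on $\mathcal W$. Varying $K$ gives complementarity. Varying $v$ gives $|\langle\nu,D_uc\,v\rangle|\le C\|v\|_1$. Taking $v=\mathbf 1_S\bar v$ and using (2.5) and complementarity, we get $\kappa_0\sum_i\langle\nu_i,\mathbf 1_S\rangle\le C|S|$ for every measurable $S$. Hence $\nu\in L^\infty$; compare [6, Theorem 3.1].

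Let $p$ solve the costate equation with its final condition. Integration by parts turns the linear part into
$$\big(p_{0-}+D_{y_0}\Phi[\beta,\Psi]\big)\zeta_0+\int_0^T\Big(D_uH^a\,v+\sum_j\alpha^j\big(H[p](t,\check u^j,\bar y)-H[p](t,\bar u,\bar y)\big)\Big)dt.$$
Its nonnegativity and (F1) give $\lambda\in\Lambda_P$, as required.

(c) *Construction of better trajectories.* Suppose that $0$ is interior to $b^E(\mathcal W^-)$. Choose finitely many $\omega_l\in\mathcal W^-$ such that the points $b^E(\omega_l)$ are the vertices of a simplex with $0$ in its interior. If there are no equality constraints, take a single $\omega_l$. For $\pi$ in the unit simplex, let $\omega=\sum\pi_l\omega_l$. The inequality components of $b(\omega)$ are at most $-\delta$, for some $\delta>0$ independent of $\pi$.

Write $\varepsilon=\varepsilon_k$, and let $c^k,Dc^k$ denote values along $(u^k,y^k)$. Let $(v_l,\zeta_l)$ correspond to $\omega_l$. Choose $C_1\ge\delta+\sup_{k,l}\|Dc^k(v_l,\zeta_l)\|_\infty$, and set
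$$e^k=\max_{i,l}\Big(\max\{c_i^k/\varepsilon,-C_1\}+Dc_i^k(v_l,\zeta_l)+\delta/2\Big)_+.$$
These functions are uniformly bounded and tend to zero a.e. Indeed, $c_i^k/\varepsilon\to-\infty$ where $\bar c_i<0$, while $b_i^c+Dc_i(v_l,\zeta_l)\le-\delta$ where $\bar c_i=0$.

Divide $[0,T]$ into equal cells. In each cell $I$, place consecutive intervals of lengths $\varepsilon\int_I\alpha^j$, and let $\chi^j$ be the indicator of the union of those with index $j$. Put $h_k^j=f(\cdot,\check u^j,y^k)-f(\cdot,u^k,y^k)$. Approximating $h_k^j$ in $L^1$ by continuous functions, we can choose the mesh, depending on $k$, so that
$$\sup_{t,\pi}\Big|\int_0^t(\chi^j-\varepsilon\alpha^j)h_k^j\Big|\le\varepsilon^2$$
for each of the finitely many indices $j$ involved. Let $\kappa_0$ be the inward constant of the test sequence. Define $\tilde u=\check u^j$ where $\chi^j=1$, and
$$\tilde u=u^k+\varepsilon v+\varepsilon e^k\bar v^k/\kappa_0\quad\text{elsewhere}.$$
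Let $\tilde y$ be the associated state, starting at $y_0^k+\varepsilon\zeta_0$. We have $\|\tilde u-u^k\|_1=O(\varepsilon)$ and $\|e^k\|_1\to0$. By Gronwall's lemma and dominated convergence, $\tilde y$ exists for large $k$, depends continuously on $\pi$, and satisfies
$$\tilde y=y^k+\varepsilon\zeta+o(\varepsilon)\quad\text{uniformly in }t\text{ and }\pi.$$

Therefore $\Phi^E(\tilde y_0,\tilde y_T)/\varepsilon\to b^E(\omega)$ uniformly in $\pi$. By Brouwer's theorem, for large $k$ some $\pi$ gives $\Phi^E(\tilde y_0,\tilde y_T)=0$.

The mixed constraints hold where some $\chi^j=1$, by (F1). Elsewhere, the inward condition gives
$$c(t,\tilde u,\tilde y)\le(1-\varepsilon e^k/\kappa_0)c^k+\varepsilon Dc^k(v,\zeta)-\varepsilon e^k+o(\varepsilon)\le-\varepsilon\delta/2+o(\varepsilon).$$
Next, $g_i(t,\tilde y)\le\varepsilon(-\delta-K\bar g_i+o(1))$, which is negative where $K\bar g_i\ge-\delta/2$. Elsewhere $\bar g_i$ is uniformly negative, since $K$ is bounded, and the constraint holds by uniform convergence. The same argument applies to $\Phi^I$.

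Finally, the increment of the cost is at most $\varepsilon(-\delta+o(1))<0$. The controls $\tilde u$ are uniformly bounded and tend to $\bar u$ in $L^1$, and $\tilde y\to\bar y$ uniformly. This contradicts Pontryagin minimality. ∎

## Appendix B. The linear independence condition

With $\Theta=\emptyset$, Assumptions 3 and 4 of [3] give our Assumptions 1 and 3. Assumption 5 of [3] states that, for some $\delta',\varepsilon'>0$, the map
$$(v,z_0)\mapsto\big((Dc_i(v,z))_i,(\psi_i)_i\big)\in\prod_iL^2(\Delta^{\delta'}_{c,i})\times\prod_iW^{q_i,2}(\Delta^{\varepsilon'}_{g,i})\tag{B.1}$$
is onto, where $\dot z=Df(v,z)$ on $[0,T]$. Surjectivity persists when $\varepsilon'$ is decreased.

**Lemma B.1.** *Let $\Theta=\emptyset$ and let Assumptions 1 and 3 hold. If (B.1) is onto, then Assumption 4 holds.*

*Proof.* Differentiating each $\psi_i$ exactly $q_i$ times, we see that $\mathcal M(v,z_0)=Mv+M'z$ maps onto $Y$. Hence $\|\mathcal M^*w\|\ge2\kappa\|w\|$ for some $\kappa>0$. The operator $(v,z_0)\mapsto M'z$ is compact.

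Suppose that Assumption 4 fails with this $\kappa$. There is then a set $S$ of positive measure on which the rows of $M_t$ have fixed indices and a fixed rational vector $x$ satisfies $|xM_t|<\kappa|x|$. Take $S_k\subset S$ with $0<|S_k|\to0$. The functions $w^k=x\mathbf 1_{S_k}/|S_k|^{1/2}$ have norm $|x|$ and tend weakly to zero. Thus $\|\mathcal M^*w^k\|\le\kappa|x|+o(1)$, a contradiction. ∎

**Lemma B.2.** *Under Assumptions 1–4, the span of $\Lambda_P$ is finite-dimensional.*

*Proof.* For linearized trajectories without jumps, consider
$$(v,z_0)\mapsto\big(z_0,z_T,(Dc_i(v,z))_i,(\psi_i)_i\big)\in\mathbb R^{2n}\times\prod_iL^2(\Delta^0_{c,i})\times\prod_iW^{q_i,2}(\mathcal I_i),$$
where an isolated point of $\mathcal I_i$ contributes a factor $\mathbb R$. By (4.18), the functions $Dc_i(v,z)$ on $\Delta^0_{c,i}$ and $\psi_i^{(q_i)}$ on $\mathcal A_i$ can be prescribed arbitrarily in $L^2$. These data determine a point of the target space up to finitely many parameters. The range therefore has finite codimension.

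By (2.3), the functional $(D\Phi[\beta,\Psi],\nu,\mu)$ annihilates this range for every $\lambda$ in the span of $\Lambda_P$. This functional determines $\nu$ and $\mu$, and $(\beta,\Psi)$ lies in a finite-dimensional space. ∎

## Appendix C. An example

Let $T=2$ and $\vartheta>0$. With scalar controls $u,w$, consider the problem
$$\min\ \frac12\int_0^2\big((t-1)u+1-u^2+w^2\big)dt-\vartheta(x_T+1)^2$$
subject to
$$\dot x=u+w,\qquad-1\le u,w\le1,\qquad x\le0,\qquad x_0=-1,\qquad x_T\ge-1.$$
An additional state, starting at zero, puts it in the form $(P)$. Take $\bar u=1$ on $(0,1)$, $\bar u=-1$ on $(1,2)$, $\bar w=0$, $\bar x_t=-|t-1|$, and $\Theta=\{1\}$.

Stationarity in $w$ forces the costate of $x$ to vanish. The multiplier is therefore unique up to scaling. It has $\beta=1$, $\mu=0$, and $\nu=1+|t-1|/2$ for the active bound. The increment of the Hamiltonian is
$$\tfrac12|u-\bar u_t|\big(|t-1|+|u+\bar u_t|\big)+\tfrac12w^2,$$
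which dominates a positive multiple of $\Gamma$ on the feasible controls. Assumptions 1–6 hold. The assumptions of [3, Theorem 4.9] hold too, since the inactive control $w$ makes (B.1) onto.

In a critical direction, the variation of $u$ vanishes. Let $v,z$ be the variations of $w,x$, and put $V_-=\int_0^1v$ and $V_+=\int_1^2v$. We have
$$\mathcal D_1=1,\qquad B^\pm=0,\qquad g^{(1),\pm}=\mp1,\qquad z_T=V_-+V_++2\xi\ge0.$$
By Proposition 4.4,
$$\Omega=\|v\|_2^2+2\int|s|\,|\rho-\theta|-2\vartheta z_T^2\ \ge\ V_-^2+V_+^2+\xi^2+(V_-+\xi)_+^2-2\vartheta z_T^2.$$
Equality holds for the optimal profile when $v$ is constant on each half of $[0,2]$. We compare three classes of directions.

1. *The jump is fixed: $\rho=\theta$.* Then $V_-\le0$, so $0\le z_T\le V_+$. The form is nonnegative if and only if $\vartheta\le1/2$. The conclusion of [3, Theorem 4.9] holds throughout this range.

2. *The jump is displaced: $\rho=\theta(\cdot-\xi)$.* Then $V_-+\xi\le0$, so $0\le z_T\le V_++(\xi-V_-)/2$. Hence $z_T^2\le\frac32(V_-^2+V_+^2+\xi^2)$, with equality for $(V_-,V_+,\xi)=(-1,2,1)$. The form is nonnegative if and only if $\vartheta\le1/3$.

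3. *All profiles are allowed.* Then $z_T^2\le3\big((V_-+\xi)_+^2+\xi^2+V_+^2\big)$, with equality for $(V_-,V_+,\xi)=(0,1,1)$. The corresponding profile equals $1/2$ on $(0,2)$, so the state slides along the constraint. The form is nonnegative if and only if $\vartheta\le1/6$. For $\vartheta<1/6$ it is at least $(1-6\vartheta)|d|^2$.

By Theorem 4.2, the trajectory is not a Pontryagin minimum for $\vartheta>1/6$. By Theorem 5.1, it is a strong local minimum with quadratic growth for $\vartheta<1/6$.

## References

[1] A. A. Agrachev and M. Motta, *Second order optimality conditions for piecewise regular extremals in optimal control*, arXiv:2607.10434, 2026.

[2] M. S. Aronna, J. F. Bonnans, and B. S. Goh, *Second order analysis of control-affine problems with scalar state constraint*, Math. Program., 160 (2016), pp. 115–147.

[3] J. F. Bonnans, X. Dupuis, and L. Pfeiffer, *Second-order necessary conditions in Pontryagin form for optimal control problems*, SIAM J. Control Optim., 52 (2014), pp. 3887–3916.

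[4] J. F. Bonnans, X. Dupuis, and L. Pfeiffer, *Second-order sufficient conditions for strong solutions to optimal control problems*, ESAIM Control Optim. Calc. Var., 20 (2014), pp. 704–724.

[5] J. F. Bonnans and A. Hermant, *Second-order analysis for optimal control problems with pure state constraints and mixed control-state constraints*, Ann. Inst. H. Poincaré Anal. Non Linéaire, 26 (2009), pp. 561–598.

[6] J. F. Bonnans and N. P. Osmolovskii, *Second-order analysis of optimal control problems with control and initial-final state constraints*, J. Convex Anal., 17 (2010), pp. 885–913.

[7] A. V. Dmitruk, *Maximum principle for the general optimal control problem with phase and regular mixed constraints*, Comput. Math. Model., 4 (1993), pp. 364–377.

[8] A. V. Dmitruk, *Jacobi type conditions for singular extremals*, Control Cybernet., 37 (2008), pp. 285–306.

[9] H. Frankowska and N. P. Osmolovskii, *Strong local minimizers in optimal control problems with state constraints: Second-order necessary conditions*, SIAM J. Control Optim., 56 (2018), pp. 2353–2376.

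[10] R. F. Hartl, S. P. Sethi, and R. G. Vickson, *A survey of the maximum principles for optimal control problems with state constraints*, SIAM Rev., 37 (1995), pp. 181–218.

[11] A. D. Ioffe, *Towards the theory of strong minimum. A view from variational analysis*, arXiv:1904.10647, 2019.

[12] E. S. Levitin, A. A. Milyutin, and N. P. Osmolovskii, *Conditions of high order for a local minimum in problems with constraints*, Russian Math. Surveys, 33 (1978), no. 6, pp. 97–168.

[13] H. Maurer, J.-H. R. Kim, and G. Vossen, *On a state-constrained control problem in optimal production and maintenance*, in Optimal Control and Dynamic Games, Springer, 2005, pp. 289–308.

[14] A. A. Milyutin and N. P. Osmolovskii, *Calculus of Variations and Optimal Control*, Transl. Math. Monogr. 180, AMS, Providence, RI, 1998.

[15] N. P. Osmolovskii, *Sufficient quadratic conditions of extremum for discontinuous controls in optimal control problems with mixed constraints*, J. Math. Sci., 173 (2011), pp. 1–106.

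[16] N. P. Osmolovskii, *Necessary quadratic conditions of extremum for discontinuous controls in optimal control problems with mixed constraints*, J. Math. Sci., 183 (2012), pp. 435–576.

[17] Zs. Páles and V. Zeidan, *First- and second-order optimality conditions for a strong local minimum in control problems with pure state constraints*, Nonlinear Anal., 67 (2007), pp. 2506–2526.
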